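# When Is One Cost Enough? The Exact Price of Merging Readings in Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A written safety rule can have $K$ plausible readings, while many constrained learners accept one cost. Unless one reading is certified as sufficient, the usual remedy is to charge the largest of the $K$ costs at every step, which can waste a factor $K$ of the budget. We ask how much of this loss a cost with $M$ memory states can avoid without knowing the dynamics. When each reading can fire alone, we determine the answer for every $K$ and $M$. Divide the simplex of mixtures of readings into a power diagram with $M$ cells, and measure a cell by the sum of its $K$ coordinate maxima. The best loss factor equals the least possible size of the largest cell. It is $1+1/M$ for two readings. For three it is $1+(1+o(1))\sqrt{3/(2M)}$, attained asymptotically by hexagons. Keeping a share $\rho$ of the budget takes $\Theta(K\log\frac1{1-\rho})$ bits. For an arbitrary rule with no strictest reading, the factor is $1+M^{-1/D+o(1)}$, where $D$ is the dimension of the Pareto frontier of the mixtures of its readings. The lower bounds allow randomized costs that see states and actions and are tailored to the reward and the budget.

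## 1 Introduction

**Several readings must often share one cost.** A limit on calls to "the external service" may refer to any of $K$ services, and each choice is a different constraint. Anonymous (2027) introduced ARROW, which tests whether training under one such *reading* satisfies the others. When no reading is certified, as on 27 of its 36 agent-service instances, a single-cost learner receives the pointwise maximum of the costs. That cost makes $K$ services share one allowance, although each is entitled to its own.

**A cost can have memory.** Readings such as "load stays high for five minutes" already add counters to the state. A merged cost could likewise remember which readings have been charged lately, and discount the others. The learner sees this memory, however, and may exploit it. We therefore ask what the best safe merged cost with $M$ memory states achieves.

**Earlier work leaves this quantity open.** State-augmented reinforcement learning (RL) and virtual queues keep one numerical variable per constraint (Calvo-Fullana et al., 2021; Neely, 2010). Bounded-memory prediction and streaming give order bounds for related problems (Lu & Lu, 2011; Ajtai et al., 2022). None of these identifies the optimum for a given number of states, or its dependence on how the constraints overlap (Appendix A).

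**The answer is geometric.** Our construction, CELL-COST, makes each memory state responsible for one cell of mixtures of the readings. Conversely, every safe merged cost contains such a division into cells. We contribute:

- **An exact price.** When each reading can fire alone, the optimal loss equals the value of a partition problem on the simplex (Section 4.1).
- **Its evaluation.** We solve that problem exactly for two readings, asymptotically for three, and up to absolute constants for all $K$ and $M$ (Section 4.2).
- **The exponent of every rule.** The dimension of a Pareto frontier governs the memory needed, and it can be far below the number of nonredundant readings (Section 4.3).

## 2 Problem Formulation

### 2.1 The learning problem

**Rules and tasks.** We describe a rule with $K\ge2$ readings by its *patterns*, the finite set $\Sigma\subset[0,1]^K\setminus\{0\}$ of nonzero cost vectors that one step can incur. Every reading is positive on some pattern. The rule is *separating* if $\Sigma$ contains the unit vectors $e_1,\dots,e_K$. The agent-service rule is separating, since a call to service $k$ has pattern $e_k$.

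A *task* consists of finite sets $S$ and $A$, a reward $r\ge0$, costs $c(s,a)\in\Sigma\cup\{0\}$ and a discount $\gamma\in(0,1)$. Its *dynamics* are a transition kernel $P$ and an initial distribution $\mu_0$.

**Values.** For a signal $h$, let $J_h(\pi)=(1-\gamma)\mathbb E_\pi\sum_t\gamma^th(s_t,a_t)$. Enforcing all readings at budget $d$ gives
$$V_U(d)=\max\{J_r(\pi):J_{c_k}(\pi)\le d\text{ for all }k\},$$
with value $-\infty$ if no policy is feasible. The discounted occupancies of policies are exactly the nonnegative solutions of the flow equations, and stationary policies realize all of them (Altman, 1999).

### 2.2 When is one cost enough?

**A cost with memory.** An *$M$-state surrogate* has a set $Q$ of at most $M$ states, an initial distribution $\iota$, an update kernel $T(q'\mid q,s,a)$, a charge $g(q,s,a)\ge0$ and a training discount $\beta\in[\gamma,1)$. It may depend on the task and the budget, but not on the dynamics. The pointwise maximum is a one-state surrogate.

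**What the learner solves.** The *lifted problem* has states $(s,q)$, initial distribution $\mu_0\times\iota$, discount $\beta$, reward $r$ and the single cost $g$. Given $(s,q,a)$, it draws independently
$$q'\sim T(\cdot\mid q,s,a),\qquad s'\sim\tfrac\gamma\beta P(\cdot\mid s,a)+\big(1-\tfrac\gamma\beta\big)\mu_0 .$$
Episodes thus run back to back, and the memory survives their restarts. We write $\tilde J$ for normalized values in this problem and $V_g(d)$ for the best return subject to $\tilde J_g\le d$.

Summing the lifted flow equations over $q$ gives the original ones, because $(1-\beta)+(\beta-\gamma)=1-\gamma$. Every lifted policy therefore yields a stationary policy of the original problem with the same return and the same $K$ costs. Conversely, a stationary policy that ignores $q$ keeps its return and costs. The memory is needed only in training.

**The price of one cost.** A surrogate *achieves factor $L\ge1$ at budget $d$* if two conditions hold under all dynamics:

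1. Every optimal policy of the lifted problem satisfies all $K$ readings at budget $d$.
2. $V_g(d)\ge V_U(d/L)$.

The first is ARROW's sufficiency at zero tolerance. The *price* $\mathrm{Price}_\Sigma(M)$ is the infimum of the factors achievable with $M$ states on every task and at every $d>0$.

Our constructions have a stronger safety property. They are *sound*: $\tilde J_{c_k}\le\tilde J_g$ for all readings, dynamics and policies. Every feasible policy is then safe, however suboptimal.

## 3 Proposed Method: CELL-COST

### 3.1 Dividing the mixtures of readings

Let $\Delta$ be the probability simplex in $\mathbb R^K$. A point $\lambda\in\Delta$ is a *mixture* of readings, with cost $\lambda\cdot c$. Vectors $H(q)\in\mathbb R^K$, $q\in Q$, define a *diagram* with cells
$$\Lambda_q=\{\lambda\in\Delta:\lambda\cdot H(q)\le\lambda\cdot H(q')\text{ for all }q'\}.$$
These are the power diagrams of $\Delta$ (Aurenhammer, 1987), and they include Voronoi diagrams. Deleting an empty cell changes no other cell.

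The *size* of a cell is $\sigma(\Lambda)=\sum_k\max_{\lambda\in\Lambda}\lambda_k$. A point has size $1$, and $\Delta$ has size $K$. Define
$$\alpha(K,M)=\inf_{\text{diagrams},\ |Q|\le M}\ \max_q\sigma(\Lambda_q).\tag{1}$$

For general rules we weight the patterns. The *loads* form the polytope $\mathcal F=\{f\in\mathbb R^\Sigma_{\ge0}:\sum_cf_c\,c\le\mathbf 1\}$. The size under load $f$ is $\sigma_f(\Lambda)=\sum_cf_c\max_{\lambda\in\Lambda}\lambda\cdot c$. Empty cells have size zero. Replacing $\sigma$ in (1) by $\sigma_f$ defines $\alpha_f(M)$, and replacing it by $\max_{f\in\mathcal F}\sigma_f$ defines $\bar\alpha(M)$.

### 3.2 From a diagram to a cost

**Each state charges for its worst mixture.** Take a diagram with nonempty cells and put $g_q(c)=\max_{\lambda\in\Lambda_q}\lambda\cdot c$. This never exceeds the pointwise maximum. The dual of this linear program gives *rates* $R(q,c,q')\ge0$ with
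$$c+\sum_{q'}R(q,c,q')\big(H(q')-H(q)\big)\le g_q(c)\,\mathbf 1.\tag{2}$$

**The dual solution updates the memory.** Let $\bar R\ge1$ bound $\sum_{q'}R(q,c,q')$, and let $W$ bound every $H_k(q)-H_k(q')$. Choose $0<p\le1/\bar R$. On pattern $c$ in state $q$, CELL-COST jumps to $q'$ with probability $pR(q,c,q')$ and otherwise stays. It charges
$$g_q(c)+\kappa,\qquad\kappa=\frac{(1-\beta)W}{\beta p}.$$
The initial state is arbitrary. Inequality (2) says that whatever is undercharged for reading $k$ is withdrawn, in expectation, from a bounded credit $H_k/p$.

**An explicit instance.** The *token cost* distributes $n-1$ tokens among the readings. With $q_k$ tokens on reading $k$, it uses $g_q(c)=\sum_k(q_k+1)c_k/n$. At rate $c_k$ it adds a token to reading $k$ and then removes one from a uniformly chosen reading that holds any. This also satisfies (2) (Lemma S2).

## 4 Theoretical Guarantees

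We identify the price, evaluate it, extend it to overlapping readings and relate it to return. Appendix B contains the proofs.

### 4.1 The exact price

**Theorem 4.1 (Price of one cost).** *Fix a rule and $M\ge1$, and write $\alpha=\alpha(K,M)$.*

(a) Guarantee. *For every task, $d>0$ and $L>\bar\alpha(M)$, some $M$-state CELL-COST is sound and achieves factor $L$.*

(b) Converse. *$\mathrm{Price}_\Sigma(M)\ge\alpha_f(M)$ for every load $f$.*

(c) Exact price. *For a separating rule, $\mathrm{Price}_\Sigma(M)=\alpha$.*

(d) Fixed budgets. *For a separating rule there is a task on which every factor achieved with $M$ states at a budget $0<d\le1/K$ satisfies*
$$L\ge\max\Big\{\alpha-Kd,\ 1+\tfrac12(1-Kd)(\alpha-1)\Big\}.$$

### 4.2 Evaluating the price

**Theorem 4.2 (Memory law).**

(a) Exact values. *$\alpha(K,1)=K$ and $\alpha(2,M)=1+1/M$.*

(b) Three readings. *As $M\to\infty$, $\alpha(3,M)=1+(1+o(1))\sqrt{3/(2M)}$.*

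(c) Explicit bounds. *Always $\alpha(K,M)\ge1+M^{-1/(K-1)}$. If $M\ge\binom{n+K-2}{K-1}$ with $n\ge1$, then $\alpha(K,M)\le1+(K-1)/n$.*

(d) All regimes. *For all $K\ge2$ and $M\ge1$,*
$$\frac{1/6}{(eM)^{1/(K-1)}-1}\ \le\ \alpha(K,M)-1\ \le\ \frac{12}{(eM)^{1/(K-1)}-1}.$$
*Hence, uniformly for $\rho\in[1/K,1)$, the least $M$ with $\alpha(K,M)\le1/\rho$ satisfies $\ln(eM)=\Theta\big(K\ln\frac1{1-\rho}\big)$.*

### 4.3 Readings that overlap

Represent reading $k$ by the point $x^k=(c_k)_{c\in\Sigma}$, and let $X$ be the convex hull of these points. The *frontier dimension* $D$ is the largest dimension of a face of $X$ on which a strictly positive linear functional is maximized. These faces form the Pareto frontier of $X$.

**Theorem 4.3 (Exponent of a rule).** *If $D=0$, one reading dominates all others and the price is $1$. Otherwise there is a constant $C$, depending only on $\Sigma$, such that for all $M\ge2$,*
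$$C^{-1}M^{-1/D}\ \le\ \mathrm{Price}_\Sigma(M)-1\ \le\ C\,M^{-1/D}(\log_2M)^C.$$

### 4.4 From budget to return

If some policy has zero cost, mixing with it gives $V_U(d/L)\ge V_U(d)/L$. Factor $L$ then preserves a share $1/L$ of the return. This conversion is tight, and it needs memory that outlives the episode.

**Proposition 4.4 (Lost return).** *For a separating rule there is a task with $K+1$ states and two actions such that the following hold for $0<d\le\gamma/K$.*

(a) Return. *Under some dynamics, $V_g(d)\le V_U(d)/\alpha(K,M)$ for every $M$-state surrogate that reads only the cost vector and is sound on all tasks with discount $\gamma$.*

(b) No restarts. *Under some dynamics, $V_g(d)\le V_U(d)/K$ for every sound surrogate with $\beta=\gamma$, whatever its memory.*

**Interpretation.** In the worst case, the pointwise maximum is the best memoryless cost for a separating rule. With memory, the loss first falls like $K/\ln(eM)$ and later approaches $1$ like $M^{-1/(K-1)}$. Token counting has the optimal rate for fixed $K$ but not always the optimal constant: for three readings its guarantee has excess $(1+o(1))\sqrt{2/M}$, against $\sqrt{3/(2M)}$ for hexagons.

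## 5 Worked Examples

### 5.1 How much memory does the agent-service rule need?

**Why.** The benchmark of Anonymous (2027) has two to four services, so small $K$ matters.

**Finding.** A few hundred states suffice there, while eight services are much more demanding. Table 1 follows from Theorem 4.2(c).

*Table 1: Bounds on the least number of memory states for a given price.*

| Readings | Price without memory | Price at most 1.5 | Price at most 1.25 |
|---|---|---|---|
| 2 | 2 | 2 | 4 |
| 3 | 3 | 4 to 10 | 16 to 36 |
| 4 | 4 | 8 to 56 | 64 to 364 |
| 8 | 8 | 128 to 77,520 | 16,384 to 5,379,616 |

### 5.2 Do many readings always need much memory?

**Why.** ARROW's pruning step removes only readings that another reading dominates.

**Finding.** A rule can resist pruning and still be cheap. Let reading $k$ charge $\cos\theta_k$ for a processor overload and $\sin\theta_k$ for a disk overload, with distinct $\theta_k\in(0,\pi/2)$. No reading dominates another. The frontier is a polygonal arc, so $D=1$ and the price is $1+M^{-1+o(1)}$ for every $K$.

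## 6 Conclusion

One cost with enough memory can replace any finite set of readings at arbitrarily small loss of budget. For separating rules, designing the best such cost is equivalent to dividing a simplex into small cells. For all rules, the Pareto frontier determines how quickly the loss vanishes.

**Limitations.** For $K\ge4$ and general $M$, we evaluate $\alpha-1$ only up to constants. Theorem 4.3 leaves a logarithmic gap. The price is a worst case over tasks with the given patterns, and restrictions on the order in which patterns occur may lower it. We keep the reward unchanged and let the learner see the memory. We report no experiments, and the larger state space and longer horizon may make learning harder.

## A Positioning Relative to Prior Work

**What is new.** To our knowledge, the equality between the price and (1), the law in all regimes, and the frontier exponent are new. Readings, sufficiency and the pointwise-maximum surrogate come from Anonymous (2027), who measure that surrogate's loss on examples.

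**Multipliers as state.** Calvo-Fullana et al. (2021) place Lagrange multipliers in the state, and virtual queues play a similar role (Neely, 2010). The token cost is a finite, randomized version of this idea. Slowing an automaton by rare random transitions goes back to Hellman & Cover (1970).

**Prediction and streaming.** The closest quantitative result is by Lu & Lu (2011). With $K$ actions and $m^{K-1}$ states, they place the long-run regret per round between $\Omega(1/m)$ and $O(\log(mK)/m)$, so the exponent $1/(K-1)$ already appears in their model. Chakrabarti & Kale (2016) bound the space of deterministic frequency estimation. Ajtai et al. (2022) show that sufficiently accurate constant-factor estimation of frequency moments over $K$ items takes $\Omega(K)$ bits against an adversary who sees the state. These are order bounds on regret or on a reported estimate. A surrogate need only charge enough in expectation over time, and we characterize its optimum at each number of states.

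**Tools.** The size $\sigma$ is the Shtarkov sum of universal coding (Shtarkov, 1987). Covering a set of slopes by the cells of a discrete potential is an idea from isoperimetry (Hamamuki, 2014). Lemma S4 adapts the fixed-point argument of rent division (Su, 1999). Besides linear programming duality, we use three published theorems.

- **KKM** (Knaster et al., 1929). Let $A_q$, $q\in Q$, be closed subsets of the probability simplex on $Q$. If every $z$ lies in some $A_q$ with $z_q>0$, the sets have a common point.
- **Tverberg (1966).** Any indexed family of $(E+1)(j-1)+1$ points in $\mathbb R^E$ splits into $j$ parts whose convex hulls share a point.
- **Januszewski (2010).** Every covering of the plane by translates of a triangle has density at least $3/2$.

## B Theory and Proofs

### B.1 Theorem 4.1(a): the guarantee

**Lemma S1 (Soundness and loss).** *Suppose $H$, $R$ and charges $g_q(c)\in[0,B]$ satisfy (2). The surrogate of Section 3.2 is sound. Every stationary $\pi$ that ignores $q$ satisfies*
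$$\tilde J_g(\pi)\le\max_qJ_{g_q}(\pi)+\frac{p\bar RB}{1-\gamma}+\kappa .$$

*Proof. Soundness.* Fix any lifted policy and let $h_t=\mathbb EH_k(q_t)$. Then
$$\begin{aligned}
\tilde J_g-\kappa-\tilde J_{c_k}&\ge\tfrac{1-\beta}p\textstyle\sum_t\beta^t(h_{t+1}-h_t)&&\text{[inequality (2)]}\\
&=\tfrac{1-\beta}{\beta p}\Big((1-\beta)\textstyle\sum_t\beta^th_t-h_0\Big)&&\text{[shift the index]}\\
&\ge-\kappa&&\text{[definition of }W].
\end{aligned}$$

*Loss.* Let $J^*=\max_qJ_{g_q}(\pi)$. Let $G_q(s)\in[0,B/(1-\gamma)]$ be the unnormalized value of $g_q$ under $\pi$ in the original problem, so $\mu_0\cdot G_q\le J^*/(1-\gamma)$. In the lifted problem put $Z_t=\mathbb EG_{q_t}(s_t)$. Then
$$\begin{aligned}
\beta\,\mathbb EG_{q_t}(s_{t+1})&\le Z_t-\mathbb Eg_{q_t}(c(s_t,a_t))+\tfrac{\beta-\gamma}{1-\gamma}J^*&&\text{[Bellman equation; restarts]}\\
Z_{t+1}&\le\mathbb EG_{q_t}(s_{t+1})+\tfrac{p\bar RB}{1-\gamma}&&\text{[jump probability}\le p\bar R].
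\end{aligned}$$
Combine these inequalities and sum with weights $(1-\beta)\beta^t$. The terms $Z_t-\beta Z_{t+1}$ telescope to $(1-\beta)Z_0\le\frac{1-\beta}{1-\gamma}J^*$. The two coefficients of $J^*$ add to one. ∎

*Proof of Theorem 4.1(a).* Choose a diagram with nonempty cells and $L'=\max_{q,f}\sigma_f(\Lambda_q)<L$. Let a stationary $\pi$ have all costs at most $d/L$, and let $\varphi_c$ be its occupancy of pattern $c$. Then $(L/d)\varphi\in\mathcal F$, so $J_{g_q}(\pi)\le dL'/L<d$ for every $q$.

Choose $p$ small and then $\beta$ near $1$, so that the two error terms of Lemma S1 total at most $d(1-L'/L)$. These choices do not depend on the dynamics or on $\pi$. Every such $\pi$ is feasible in the lifted problem, which gives $V_g(d)\ge V_U(d/L)$. ∎

**Lemma S2 (Token cost).** *The token cost has $\binom{n+K-2}{K-1}$ states and satisfies (2) with*
$$H(q)=\frac{\Phi(q)}n\mathbf 1-q,\qquad\Phi(q)=\sum_i\frac{q_i(q_i+1)}2 .$$

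*Proof.* The states are the nonnegative integer vectors with sum $n-1$. By linearity it suffices to take $c=e_k$. Let $I$ be the support of $q+e_k$. The move changes $q$ by $e_k-\mathbf 1_I/|I|$ on average. It changes $\Phi$ by $q_k+1-n/|I|$ on average. The left side of (2) is therefore
$$\frac{\mathbf 1_I}{|I|}+\Big(\frac{q_k+1}n-\frac1{|I|}\Big)\mathbf 1\ \le\ \frac{q_k+1}n\mathbf 1.\qquad∎$$

Here one can take $\bar R=B=K$ and $W=2n$. An additive error $\delta\le1$ in Lemma S1 thus needs only a horizon $1/(1-\beta)=O\big(nK^2/(\delta^2(1-\gamma))\big)$.

### B.2 Theorem 4.1(b)–(d): the converse

We first treat a surrogate $(\iota,T,g,\beta)$ that reads only the pattern. In its *pattern problem*, the state is $q$ and the policy freely chooses $c\in\Sigma\cup\{0\}$. With $\tilde T=\beta T+(1-\beta)\iota$, the occupancies are the probability vectors $y$ satisfying
$$\sum_{q,c}y(q,c)\,\tilde T(q'\mid q,c)=\sum_cy(q',c).\tag{3}$$

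**Lemma S3 (Every safe cost contains a diagram).** *Let $v(c)\in\mathbb R^K$ satisfy $\sum y\,g\ge\sum y\,v_k$ for every $k$ and every occupancy $y$. There are vectors $H(q)$ with the following property. If offsets $b\in\mathbb R^Q$ make all cells $\Lambda_q$ of the diagram $H(q)+b_q\mathbf 1$ nonempty, then every occupancy satisfies*
$$\sum_{q,c}y(q,c)\,g(q,c)\ge\sum_{q,c}y(q,c)\max_{\lambda\in\Lambda_q}\lambda\cdot v(c).$$

*Proof.* Let $H_k(q)$ be the optimal unnormalized value from $q$ of the reward $v_k-g$ in the pattern problem. The hypothesis gives $\iota\cdot H_k\le0$. For $\lambda\in\Lambda_q$,
$$\begin{aligned}
g(q,c)\mathbf 1&\ge v(c)+\beta\textstyle\sum_{q'}T(q'\mid q,c)H(q')-H(q)&&\text{[Bellman inequality]}\\
&\ge v(c)+\textstyle\sum_{q'}\tilde T(q'\mid q,c)\big(H(q')-H(q)\big)&&[\iota\cdot H_k\le0]\\
g(q,c)&\ge\lambda\cdot v(c)+\textstyle\sum_{q'}\tilde T(q'\mid q,c)(b_q-b_{q'})&&\text{[multiply by }\lambda\in\Lambda_q].
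\end{aligned}$$
Maximize over $\lambda$ separately for each $(q,c)$ and sum against $y$. The offsets cancel by (3). ∎

**Lemma S4 (All cells can be made large).** *Let $|Q|\le M$ and $\alpha_f(M)>0$, and let $\omega\in\mathbb R^K$ be strictly positive. For any vectors $H(q)$ there are offsets $b$ such that every cell of the diagram $H(q)+b_q\omega$ has $\sigma_f\ge\alpha_f(M)$.*

*Proof.* Put $b=C_0z$, with $z$ in the simplex on $Q$. Some coordinate of $z$ is at least $1/M$, so for a large enough $C_0$, cell $q$ is empty whenever $z_q=0$.

Let $A_q$ be the set of $z$ for which cell $q$ has $\sigma_f\ge\alpha_f(M)$. This set is closed. Indeed, along a convergent sequence in $A_q$, the finitely many maximizers defining $\sigma_f$ converge on a subsequence, and their limits lie in the limiting cell.

By the definition of $\alpha_f(M)$, every $z$ lies in some $A_q$. That cell is nonempty, so $z_q>0$. KKM gives a point in all the $A_q$. ∎

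*Proof of Theorem 4.1(b).* Fix a load $f$ with $\alpha_f(M)>0$, and write $|f|=\sum_cf_c$. Take $d>0$ with $d|f|\le1$, small enough that each reading exceeds $d$ on some pattern.

*The task.* Let $E=(|\Sigma|+1)M(M+1)$ and $N=(E+1)|\Sigma|+1$. The states are $1,\dots,N$, with reward $1$, and an absorbing state $\bot$, with reward $0$. The actions are the vectors $c\in\Sigma\cup\{0\}$, and action $c$ has cost vector $c$. Suppose an $M$-state surrogate achieves factor $L$ at budget $d$.

*Seeing the state does not help.* For each $s\le N$, list all numbers $T(q'\mid q,s,c)$ and $g(q,s,c)$ as a point of $\mathbb R^E$, padding with zeros if needed. Tverberg's theorem splits the states into parts $S_c$, one per action, with distributions $\nu_c$ on $S_c$ that all give the same mean $(\bar T,\bar g)$. This mean is a surrogate that reads only the pattern.

Put $\varphi_c=df_c/L$ for $c\in\Sigma$, $\varphi_0=1-d|f|/L$ and $\nu=\sum_c\varphi_c\nu_c$. Consider two dynamics, both with $\mu_0=\nu$.

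- *Free dynamics.* Every action at $s\le N$ leads to $\nu$. All policies have return $1$, so every feasible policy is optimal and must be safe. Policies that ignore $s$ reproduce the pattern problem of $(\bar T,\bar g)$. In that problem, therefore, $\sum y\bar g\le d$ implies $\sum y\,c_k\le d$ for all $k$.
- *Forced dynamics.* On $S_c$, action $c$ leads to $\nu$ and all other actions lead to $\bot$. Playing $c$ on $S_c$ shows $V_U(d/L)=1$. Hence some feasible lifted policy has return $1$, and it must play this way almost surely. Its patterns are independent with law $\varphi$, and given $(q_t,a_t=c)$ the state has law $\nu_c$. So the policy that draws patterns independently from $\varphi$ has $\sum y\bar g\le d$ in the same pattern problem.

*Some cell is cheap.* The feasible set of the pattern problem is thus nonempty. Linear programming duality gives $\omega_k\ge0$ such that every occupancy satisfies
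$$\textstyle\sum y\,c_k-d\le\omega_k\big(\sum y\bar g-d\big).$$
Repeating a pattern with $c_k>d$ shows that $\omega_k>0$. Put $w_k=1/\omega_k$, and apply Lemma S3 with $v_k(c)=d+w_k(c_k-d)$. The independent policy has an occupancy of the form $y(q)\varphi_c$. Hence, for any offsets leaving all cells nonempty, some cell $\Lambda$ satisfies
$$\sum_{c\in\Sigma\cup\{0\}}\varphi_c\max_{\lambda\in\Lambda}\sum_k\lambda_kw_k(c_k-d)\le0.\tag{4}$$

*A cheap cell is small.* Let $m(\lambda)=\sum_k\lambda_kw_k$ and $\theta_k=\lambda_kw_k/m(\lambda)$. The map $\lambda\mapsto\theta$ is a bijection of $\Delta$. It carries the diagram $H(q)+b_q\mathbf 1$ to the diagram $(\omega_kH_k(q))_k+b_q\omega$. By Lemma S4, choose $b$ so that every image cell has $\sigma_f\ge\alpha_f(M)$.

Take a cell satisfying (4). Let $m^\circ>0$ be the minimum of $m$ on it, and let $u_c$ be the maximum of $\theta\cdot c$ on its image. The maximum in (4) is that of $m(\lambda)(\theta\cdot c-d)$. For $c=0$ it equals $-dm^\circ$. For $c\in\Sigma$ it is at least $m^\circ(u_c-2d)$: use the maximizer of $\theta\cdot c$ if $u_c\ge d$, and the minimizer of $m$ otherwise. Therefore
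$$0\ge-d\Big(1-\frac{d|f|}L\Big)+\frac dL\big(\alpha_f(M)-2d|f|\big).$$
This rearranges to
$$L\ge\alpha_f(M)-d|f|.\tag{5}$$
Letting $d\to0$ proves (b). ∎

*Proof of Theorem 4.1(c).* The load $f^*$ with unit weight on $e_1,\dots,e_K$ has $\sigma_{f^*}=\sigma$. If $u$ is the vector of coordinate maxima of a cell, every load satisfies $\sigma_f\le\sum_cf_c\,u\cdot c\le u\cdot\mathbf 1=\sigma$. So $\alpha_{f^*}(M)=\bar\alpha(M)=\alpha$, and parts (a) and (b) meet. ∎

*Proof of Theorem 4.1(d).* The first bound is (5) with $f=f^*$.

For the second, return to (4) with $f=f^*$. It is unchanged by rescaling $w$, so relabel and rescale to get $w_K=1\le w_k$. For $\theta\in\Delta$ define
$$h(\theta)=\sum_k(1-1/w_k)\theta_k\in[0,1],\qquad\lambda(\theta)=(\theta_k/w_k)_k+h(\theta)e_K .$$
This linear map sends $\Delta$ into $\Delta$. It pulls the diagram $H(q)+b_q\mathbf 1$ back to a diagram $H'(q)+b_q\mathbf 1$, with $H'$ independent of $b$. By Lemma S4, choose $b$ so that every pulled-back cell has size at least $\alpha$.

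Let $\Theta$ be the pullback of a cell satisfying (4). Let $u$ be its coordinate maxima, $1+\eta$ its size and $h^\circ=\min_\Theta h$. For $\theta,\theta'\in\Theta$ we have $\sum_k(\theta_k-\theta'_k)^+\le\sum_k(u_k-\theta'_k)=\eta$. Hence $h\le h^\circ+\eta$ on $\Theta$.

At $\lambda(\theta)$ we have $\sum_k\lambda_kw_k=1+h(\theta)$. The maxima in (4) are thus at least
$$\begin{aligned}
&-d(1+h^\circ)&&[c=0]\\
&u_k-d(1+h^\circ+\eta)&&[c=e_k,\ k<K]\\
&u_K+h^\circ-d(1+h^\circ+\eta)&&[c=e_K].
\end{aligned}$$
Substitution gives $(1-Kd)\eta\le(L-1)(1+h^\circ)\le2(L-1)$. Finally, $\eta\ge\alpha-1$. ∎

### B.3 Theorem 4.2: the memory law

In this subsection $D=K-1$.

*(c) Explicit bounds.* A cell of size at most $1+\eta$ lies in $\{\lambda\le u:\sum_k\lambda_k=1\}$ for some $u$ with sum $1+\eta$. This set is $u-\eta\Delta$, whose volume is $\eta^D$ times that of $\Delta$. The cells cover $\Delta$, so $M\eta^D\ge1$.

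For the upper bound, use the vectors $H$ of Lemma S2. Multiplying (2) for $c=e_k$ by $\lambda\in\Lambda_q$ gives $\lambda_k\le(q_k+1)/n$. These bounds sum to $1+D/n$.

*(a) Exact values.* With one state, the only cell is $\Delta$. For $K=2$, take $n=M$ in (c).

*(b) Three readings.* Now $\Delta$ is an equilateral triangle. Cutting the corners of $-\eta\Delta$ at the thirds of its sides leaves a regular hexagon with $2/3$ of its area. Translates of this hexagon tile the plane and are the Voronoi cells of their centers. As $\eta\to0$, $(3/2+o(1))\eta^{-2}$ of them meet $\Delta$, each in a set of size at most $1+\eta$. This proves the upper bound.

Conversely, suppose $M$ translates of $-\eta\Delta$ cover $\Delta$, with $\eta\to0$. Place in $\Delta$ a family of $(1-o(1))\,\mathrm{area}(\Delta)/\eta$ squares of side $\sqrt\eta$, separated by more than the diameter of $\eta\Delta$. Each translate meets at most one square. Some square, of area $\eta$, is therefore covered by translates of total area at most $(1+o(1))M\eta^3$. Repeating it periodically covers the plane with density at most $(1+o(1))M\eta^2$. Januszewski's theorem gives $M\eta^2\ge3/2-o(1)$.

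*(d) Lower bound.* Put $t=\ln(eM)/D$ and $F=1/(e^t-1)$. If $t\ge0.2$, part (c) gives
$$\alpha-1\ge e^{-t}=(1-e^{-t})F\ge F/6 .$$

If $t<0.2$, let $j=\lfloor\ln M\rfloor+1\le K$, and consider the points $\mathbf 1_I/j$ with $|I|=j$. A cell of size $\sigma$ has at most $\sigma j$ coordinate maxima that reach $1/j$. It therefore contains at most a fraction $(\sigma j/K)^j$ of these points. Hence
$$\alpha\ge\frac KjM^{-1/j}\ge\frac K{e\ln(eM)}\ge\frac1{et},\qquad\alpha-1\ge\frac{1/e-0.2}t\ge\frac F6 .$$

*(d) Upper bound.* Suppose $t\ge1.2$, and take the largest $n$ allowed in (c). Using $D!\ge e(D/e)^D$,
$$eM<e\binom{n+D}D\le\big(e(1+n/D)\big)^D .$$
So $\alpha-1\le D/n\le1/(e^{t-1}-1)$. The ratio $(e^t-1)/(e^{t-1}-1)$ decreases for $t>1$ and is below $12$ at $t=1.2$. Thus $\alpha-1\le12F$.

Suppose $t<1.2$, and let $G=\min\{K,1+\lfloor\log_4M\rfloor\}$. Since $\binom{2G-2}{G-1}\le4^{G-1}\le M$, part (c) with $n=G$ gives a diagram on $G$ readings with sizes at most $2$. For $G=1$ this is trivial.

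Split the $K$ readings into $G$ groups of size at most $\lceil K/G\rceil$, and pull the diagram back through the group sums. Each coordinate is at most its group's sum, so $\alpha\le2\lceil K/G\rceil$. If $G=K$, then $\alpha-1\le1$. Otherwise $\ln(eM)\le1+G\ln4\le2.4G$, and
$$\alpha-1\le1+2D/G\le1+4.8/t .$$
In both cases $\alpha-1\le6/t\le12F$, because $e^t-1\le2t$ on $[0,1.2]$.

*Bits.* Put $x=\rho/(1-\rho)$. The inequality $\alpha\le1/\rho$ requires $t\ge\ln(1+x/6)$ and follows from $t\ge\ln(1+12x)$. Both thresholds are within constant factors of $\ln(1+x)=\ln\frac1{1-\rho}$. Rounding $M$ is harmless because $K\ln\frac1{1-\rho}\ge1$. ∎

### B.4 Theorem 4.3: the exponent of a rule

Write $x(\lambda)=\sum_k\lambda_kx^k$, so that $x_c(\lambda)=\lambda\cdot c$. A vector $f\ge0$ is a load exactly when $f\cdot x\le1$ on $X$. Let $X_f$ be the face of $X$ that maximizes $f$. Constants below depend only on $\Sigma$.

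*The case $D=0$.* Every strictly positive $f$ has a unique maximizer in $X$. It is locally constant in $f$, and hence constant. That reading dominates all others, so it is a one-state surrogate with factor $1$.

*Lower bound.* Choose $f>0$ with $\dim X_f=D$, scaled so that $f\cdot x=1$ on $X_f$. Suppose the image in $X$ of a cell with $\sigma_f\le1+\eta$ contains $x,x'\in X_f$. Then
$$\textstyle\sum_cf_c|x_c-x'_c|=2\sum_cf_c\max\{x_c,x'_c\}-2\le2\eta .$$
So $M$ sets of diameter $O(\eta)$ cover $X_f$, which forces $\eta=\Omega(M^{-1/D})$. Apply Theorem 4.1(b).

The upper bound needs a fact about weights with zero entries.

**Lemma S5.** *For nonzero $f\ge0$ with support $I$, the projection of $X_f$ onto the coordinates $I$ has dimension at most $D$.*

*Proof.* On this projection define
$$\phi(z)=\max\Big\{\sum_{c\notin I}x_c:\ x\in X_f,\ x|_I=z\Big\}.$$
This function is concave and piecewise affine. Take a piece of full dimension in the projection, with slope $-\xi$. The face of $X_f$ that maximizes $(\xi,\mathbf 1)$ projects onto that piece, so its dimension is at least that of the projection. For small $\epsilon>0$, it is the face of $X$ that maximizes the strictly positive vector $f+\epsilon(\xi,\mathbf 1)$. Its dimension is therefore at most $D$. ∎

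*One diagram per extreme load.* Fix $0<\eta\le1/2$ and a nonzero vertex $f$ of $\mathcal F$. Let $z^f(\lambda)=(f_cx_c(\lambda))_c$. On the image of this map define
$$\ell(z)=\frac{1-\sum_cz_c+\eta}{10|\Sigma|}.$$
This function is at least $\eta/(10|\Sigma|)$ and is $\frac1{10}$-Lipschitz in the Euclidean norm. Choose a maximal set of *sites* in the image such that distinct sites satisfy $\|z-z'\|\ge\min\{\ell(z),\ell(z')\}$.

By maximality, if $z$ is a nearest site to a point $z'$ of the image, then $\|z-z'\|\le\ell(z')$. Hence $\ell(z)\ge0.9\,\ell(z')$. The Voronoi diagram of the sites pulls back through $z^f$ to a diagram on $\Delta$, in which the cell of $z$ has
$$\sigma_f\le\textstyle\sum_cz_c+\tfrac{10}9|\Sigma|\,\ell(z)\le1+\eta .$$

*Combining the diagrams.* Index new states by tuples of sites, one site per nonzero vertex of $\mathcal F$, and add the corresponding vectors $H$. The new cells are the intersections of the old ones. Since $\sigma_f$ is linear in $f$, each new cell has $\sigma_f\le1+\eta$ for every load. It remains to count the nonempty cells.

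*Counting.* In each nonempty cell choose a point $\lambda$. For each vertex $f$, let $\tau_f$ be the power of two with $\tau_f\le\ell(z^f(\lambda))<2\tau_f$. With $m$ vertices, there are $O(\log^m(1/\eta))$ possible vectors of scales. Fix one, and order the vertices $f_1,\dots,f_m$ so that $1=\tau_0\ge\tau_1\ge\dots\ge\tau_m$.

Let $\bar f_j$ be the average of $f_j,\dots,f_m$, and let $I_j$ be its support. These supports are nested and decreasing. We have $1-\bar f_j\cdot x(\lambda)=O(\tau_j)$, while $\bar f_j\cdot x\le1$ on $X$. Hence $\lambda$ puts weight $O(\tau_j)$ on readings outside $X_{\bar f_j}$. By Lemma S5, $x(\lambda)|_{I_j}$ lies within $O(\tau_j)$ of a fixed affine space of dimension at most $D$.

For $j=1,\dots,m$, record the dyadic cube of side $\tau_j$ that contains $x(\lambda)|_{I_j}$. Given the previous record, there are $O((\tau_{j-1}/\tau_j)^D)$ choices. There are therefore $O(\tau_m^{-D})=O(\eta^{-D})$ sequences of records.

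The $j$-th record fixes $z^{f_j}(\lambda)$ to within $O(\tau_j)$. The cell's site for $f_j$ lies within $2\tau_j$ of this point and has $\ell\ge0.9\tau_j$. Such sites are $0.9\tau_j$-separated, so $O(1)$ choices remain.

In total there are $O(\eta^{-D}\log^m(1/\eta))$ nonempty cells. Solving for $\eta$ and applying Theorem 4.1(a) proves the upper bound. ∎

### B.5 Proposition 4.4: lost return

The states are $0,\dots,K$, and the actions are *rest* and *work*. State $0$ has no reward or cost. State $k\ge1$ has reward $1$ and cost vector $e_k$. The initial state is $0$. In both dynamics below, $V_U(d)=Kd$: the return is the sum of $K$ equal costs, and it can take any value in $[0,\gamma]$.

*(a)* From every state, let rest lead to $0$ and let work lead to a uniform state in $\{1,\dots,K\}$. For any lifted policy, the occupancy $y(q,c)$ satisfies (3). The next state is drawn independently of the next memory state, so $y(q,e_k)$ does not depend on $k$.

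Soundness on the one-state task whose actions are the patterns allows Lemma S3 with $v(c)=c$. With the offsets of Lemma S4 for $f^*$,
$$\tilde J_g\ge\sum_qy(q,e_1)\,\sigma(\Lambda_q)\ge\alpha(K,M)\,\tilde J_r/K .$$
Thus $V_g(d)\le Kd/\alpha(K,M)$.

*(b)* Keep the same transitions from state $0$, and make states $1,\dots,K$ absorbing. With $\beta=\gamma$ there are no restarts. The law of a trajectory is then the average over $k$ of its law under the dynamics $P_k$, in which work leads to state $k$. Under $P_k$, soundness gives $\tilde J_g\ge\tilde J_{c_k}=\tilde J_r$. Averaging gives $V_g(d)\le d=V_U(d)/K$. ∎
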